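# Decomposition with partial branch-and-bound trees for two-stage stochastic mixed-integer programs with a general first stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** The D²-BAC algorithm of Sen and Sherali builds linear cuts from the dual solutions at the leaves of second-stage branch-and-bound trees. Its finite convergence theorem requires the first-stage decisions to be extreme points, and the subproblems to be solved to optimality from some iteration on. We give a linear-cut method that needs neither condition. We assume a compact first-stage set, bounded second-stage integer variables, solvable node relaxations with bounded dual slopes, and exactly computed expectations. Each iteration consists of scenario LPs and linear optimizations over the first-stage set. Suppose that the first stage enters the recourse through $d$ linear forms, and that $s$ is the root mean square number of leaves. With the data normalized, the method certifies an $\epsilon$-optimal solution in $O_d((s^2\epsilon^{-1}\log\epsilon^{-1})^{(d+1)/2})$ iterations. It finds an exact optimum if the forms take finitely many values. For $d\ge2$, the exponent $(d+1)/2$ is below the exponent $d$ known for nonlinear cuts, whose constants do not involve $s$. It is best possible for methods that keep a convex master with one recourse variable and update it from the leaf duals at one point per iteration.

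**Key words.** Stochastic Programming – Decomposition – Branch-and-Bound – Mixed-Integer Programming – Iteration Complexity

## 1. Introduction

The starting point of this paper is the D²-BAC algorithm of Sen and Sherali [2006] for two-stage stochastic mixed-integer programming (SMIP). That algorithm regards the leaves of a partial branch-and-bound tree as a disjunction, and convexifies the disjunction scenario by scenario to obtain a linear cut. Proposition 3 of their paper proves finite convergence when all node relaxations are feasible, the first-stage decisions are extreme points of the first-stage polytope, and every subproblem is solved to optimality after some iteration. No rate is given.

Later work has taken two routes to general first-stage variables. The scaled cuts of van der Laan and Romeijnders [2024] are linear and recover the convex envelope of the expected recourse function in the limit. Nonlinear cuts give a nonconvex master, and Zhang and Sun [2022] prove that such cuts reach accuracy $\epsilon$ in $O(\epsilon^{-d})$ iterations in dimension $d$.

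We show that linear cuts from partial trees achieve the exponent $(d+1)/2$. Our main result, Proposition 3, retains the feasibility assumption of Sen and Sherali and removes the other two. Its bound has no explicit dependence on the number of scenarios or of first-stage variables. We prove that the exponent is optimal for a class of methods containing both D²-BAC and ours. We also exhibit binary instances on which our method needs a bounded number of iterations at a fixed accuracy, while D²-BAC needs exponentially many.

The construction rests on a convex function assembled from the leaf LP values. Wherever this function is nearly affine, scenario-wise convexification is nearly exact. We establish this for one scenario in Section 2. In Section 3 the function is used to choose both the cuts and the trial points.

## 2. A local cut for deterministic mixed-integer recourse

Let $X\subset\Re^{n_1}$ be nonempty and compact. Typically $X$ is the set of mixed-integer points of a polytope. Consider the subproblem

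$$f(x)=\operatorname{Min}\{g^\top y\mid Wy\ge r-Tx,\ y\ge0,\ y_j\in\{0,\dots,\bar y_j\}\ \text{for } j\in J_2\}.\tag{1}$$

A node $q$ imposes integer bounds on the variables in $J_2$, and $f_q(x)$ denotes the value of its LP relaxation. Branching splits the range of one variable in two. We keep all leaves of a tree, since a leaf fathomed at one $x$ may matter at another. We make two assumptions.

**A1.** Every node LP has an optimal solution for every $x\in X$.

**A2.** The rows of $T$ lie in a subspace $\mathcal L$ of dimension $d\ge1$, with orthogonal projection $\Pi$. Positive constants $D$ and $\Lambda$ are known such that $\operatorname{diam}(\Pi X)\le D$, and $\|T^\top\pi\|\le\Lambda$ for every optimal dual vector $\pi$ returned by the LP solver.

Assumption A1 is the one made by Sen and Sherali, who arrange it with penalized artificial variables. In A2 one may always take $d=n_1$, and $\Lambda$ exists if the solver returns basic dual solutions. Norms are Euclidean unless indicated. We call $\Pi x$ the *tender* of $x$.

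### 2.1. Convexification on a subset

Fix a tree with leaf set $Q$, and put $\underline f=\min_{q\in Q}f_q$. Then $\underline f\le f$, and branching never decreases $\underline f$. Solving the leaf LPs at $\bar x\in X$ gives slopes $\gamma_q=-T^\top\pi_q\in\mathcal L$ with

$$f_q(x)\ge\ell_q(x):=f_q(\bar x)+\gamma_q^\top(x-\bar x),\qquad x\in X.\tag{2}$$

Since $\bar x$ is arbitrary, each of $f_q$, $\underline f$ and $f$ varies by at most $\Lambda D$ over $X$. All of them depend only on the tender.

The disjunction of Sen and Sherali states that $f\ge\min_q\ell_q$. We convexify it on a compact subset $C\subseteq X$ containing $\bar x$. Call $w^1,\dots,w^d\in C$ *spanning points* if every $x\in C$ satisfies

$$\Pi(x-\bar x)=\sum_{i=1}^d t_i\,\Pi(w^i-\bar x)\quad\text{for some } t\in[-2,2]^d.\tag{3}$$

Awerbuch and Kleinberg [2008] show that, for a compact set spanning $\Re^d$, one can find $d$ of its members that represent every member with coefficients in $[-2,2]$, using $O(d^2\log 2d)$ linear optimizations over the set. We apply this within the span of $\Pi(C-\bar x)$, which is found by at most $2d$ linear optimizations, and pad the list with copies of $\bar x$.

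Let $*$ be a leaf minimizing $f_q(\bar x)$, and define

$$u_q=f_q(\bar x)-f_*(\bar x),\qquad \Delta_{qi}=(\gamma_q-\gamma_*)^\top(w^i-\bar x),$$

$$h=\max_{q\in Q}\Big\{2\sum_{i=1}^d|\Delta_{qi}|-u_q\Big\}\ge0,\qquad \kappa(x)=\ell_*(x)-h.\tag{4}$$

**Proposition 1.** *Under A1 and A2, $\kappa\le\min_q\ell_q\le f$ on $C$.*

*Proof.* For $x\in C$, (3) gives $\ell_q(x)-\ell_*(x)=u_q+\sum_i t_i\Delta_{qi}\ge-h$. The second inequality follows from (2). □

### 2.2. A convex function that controls the error

Fix $\tau>0$, and put $M=6d\Lambda D$ and $L=\ln(1+M/\tau)$. Let $\psi$ be the even convex function with $\psi(0)=0$ and

$$\psi'(u)=\ln\big(1+\min\{u,M\}/\tau\big),\qquad u\ge0.$$

Thus $|\psi'|\le L$, and $\psi''(u)=1/(\tau+|u|)$ for $|u|<M$. The function

$$\chi(u,v)=\psi(u-v)+(L+1)(u+v)$$

is convex. Its two partial derivatives are at least $1$ and sum to $2(L+1)$. Summing over all ordered pairs of leaves, including $q=q'$, define

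$$\Gamma(x)=\sum_{q,q'}\chi\big(f_q(x),f_{q'}(x)\big),\qquad a=2\sum_{q,q'}\big[L+1+\psi'\big(f_q(\bar x)-f_{q'}(\bar x)\big)\big]\gamma_q,\tag{5}$$

$$R(x)=\Gamma(x)-\Gamma(\bar x)-a^\top(x-\bar x).\tag{6}$$

Adding a multiple of $f_q+f_{q'}$ to restore convexity is a standard device for differences of convex functions (cf. Hartman [1959]). Each term of $\Gamma$ varies by at most $2(L+1)\Lambda D$ over $X$. Since $\psi'$ is odd, $\|a\|\le2(L+1)\Lambda|Q|^2$.

**Proposition 2.** *Under A1 and A2, every $w\in X$ satisfies $R(w)\ge0$ and*

$$\underline f(w)-\kappa(w)\le R(w)+h,\qquad h\le\tau+12d^2\sum_{i=1}^dR(w^i).\tag{7}$$

*Moreover, $h=0$ if $R(w^1)=\dots=R(w^d)=0$.*

*Proof.* Write $e_q=f_q(w)-\ell_q(w)\ge0$ and $B(u,\Delta)=\psi(u+\Delta)-\psi(u)-\psi'(u)\Delta\ge0$. Since the partial derivatives of $\chi$ are at least $1$,

$$\chi\big(f_q(w),f_{q'}(w)\big)\ge\chi\big(\ell_q(w),\ell_{q'}(w)\big)+e_q+e_{q'}.$$

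Expand the first term on the right about $\bar x$ and sum over all pairs. The linear terms add up to $a^\top(w-\bar x)$, so

$$R(w)\ge\sum_{q,q'}\Big[e_q+e_{q'}+B\big(f_q(\bar x)-f_{q'}(\bar x),\,(\gamma_q-\gamma_{q'})^\top(w-\bar x)\big)\Big].\tag{8}$$

All terms are nonnegative. Hence $R(w)\ge e_*\ge0$, and $\underline f(w)-\kappa(w)\le e_*+h\le R(w)+h$.

Now suppose that $h>0$, and let $q$ attain the maximum in (4). Put $t=(u_q+h)/(2d)$. Some index $i$ has $|\Delta_{qi}|\ge t$. Since $|\Delta_{qj}|\le2\Lambda D$ for all $j$, we have $u_q+h\le4d\Lambda D$, and so $u_q+t\le M$. Therefore $\psi''\ge1/(\tau+u_q+t)$ on $(u_q-t,u_q+t)$. The function $B(u_q,\cdot)$ is nondecreasing away from zero in both directions, so (8) gives

$$R(w^i)\ge B(u_q,\Delta_{qi})\ge\frac{t^2}{2(\tau+u_q+t)}>0.$$

This proves the last assertion. If $h\ge\tau$, then $\tau+u_q+t\le\frac32(u_q+h)$, and hence $R(w^i)\ge(u_q+h)/(12d^2)\ge h/(12d^2)$. If $h<\tau$, the second inequality in (7) is immediate. □

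### 2.3. An illustration of the local cut

Let $X=[0,1]$ and $f(x)=\min\{|x-y|: y\in\{0,1\}\}$. The two leaf functions are $x$ and $1-x$, and convexification over $X$ gives only $f\ge0$.

For $\bar x=1/4$, $C=[1/8,3/8]$ and $w^1=3/8$, formula (4) gives the exact cut $\kappa(x)=x$. For $\bar x=1/2$, $C=[1/2-t,1/2+t]$ and $w^1=1/2+t$, it gives $h=4t$. Both leaf functions are affine, so their sum does not reveal this loss. The term involving $\psi$ does, because $R(w^1)=2\psi(2t)$.

## 3. Decomposition for stochastic mixed-integer programming

We now consider

$$V^*=\operatorname*{Min}_{x\in X}F(x),\qquad F(x)=c^\top x+E[f(x,\tilde\omega)],$$

where each $f(\cdot,\omega)$ has the form (1). The data $g,W,r,T$ may all be random, while the bounds $\bar y_j$ are fixed. We require A1 and A2 in every scenario, with common $\mathcal L$, $\Lambda$ and $D$, and add one assumption.

**A3.** The LP solver and the branching rule are deterministic and measurable in $\omega$, the node values are integrable, and expectations are computed exactly.

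This is no restriction when there are finitely many scenarios.

Several earlier methods remove one or both of the restrictions on D²-BAC by other means. For pure integer recourse, Gade, Küçükyavuz and Sen [2014] and Zhang and Küçükyavuz [2014] replace exact solves by parametric Gomory cuts. Qi and Sen [2017] admit general integer first-stage variables by branching on them. Carøe and Tind [1998] and Ralphs and Hassanzadeh [2014] place nonconvex dual functions in the master, and we borrow from the latter the idea of refining one tree throughout the run. Other nonlinear cuts are due to Ahmed, Cabral and da Costa [2022] and Deng and Xie [2024], and Leclère [2026] gives recent multistage bounds for Lipschitz cuts. For a given difference of convex functions, Pirani [2026] obtains $O(\epsilon^{-d/2})$ iterations, each of which globally minimizes a nonconvex model containing the entire concave part.

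Our permanent cuts are linear inequalities in $x$. Like the concavity cuts of Tuy [1964], they discard points that cannot improve the incumbent by more than $\epsilon$. They are not global underestimators of the recourse function.

### 3.1. The algorithm and its convergence

At iteration $k$ we have a compact set $X_k\subseteq X$, a trial point $x^k\in X_k$, an incumbent value $U$, and a tree with leaves $Q_k(\omega)$ for each scenario. We apply Section 2 in every scenario with $\bar x=x^k$, using the same set $C$ and the same spanning points. Let $\Gamma_k,a^k,R_k,\kappa_k$ denote the expectations of $\Gamma,a,R,\kappa$, and let $\underline F_k(x)=c^\top x+E[\underline f(x,\tilde\omega)]$. The method is stated in Figure 1.

---

**0. Initialize.** If $\epsilon>0$, set $\tau=\epsilon/4$ and $\theta=\delta=\epsilon/(104d^3)$. If $\epsilon=0$, set $\tau=\delta=1$ and $\theta=0$. Let $X_1=X$ and $x^1\in\operatorname{argmin}_Xc^\top x$. Solve the subproblems at $x^1$ by branch-and-bound and keep the trees. Make $x^1$ the incumbent, with $U=F(x^1)$, and set $k=1$.

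**1. Solve the master.** Compute $a^k$, and let
$$C_k=\{x\in X_k\mid (a^k)^\top(x-x^k)\ge-\delta\}.$$
Find spanning points $w^1,\dots,w^d$ of $C_k$ and form $\kappa_k$. Let $w^0$ minimize $c^\top x+\kappa_k(x)$ over $C_k$, with value $v_k$.

**2. Update.** Perform the first of the following that applies.

- *Cut.* If $v_k\ge U-\epsilon$, set $X_{k+1}=\{x\in X_k\mid(a^k)^\top(x-x^k)\le-\delta\}$. If this set is empty, stop and return the incumbent. Otherwise let $x^{k+1}$ maximize $(a^k)^\top x$ over it.
- *Branch.* If $\underline F_k(w^0)<U-\epsilon/2$, resume branch-and-bound at $w^0$, branching once per round in each unsolved scenario, until $\underline F(w^0)\ge U-\epsilon/4$. If all subproblems are solved without reaching this level, make $w^0$ the incumbent and set $U=F(w^0)$.
- *Move.* Let $w$ maximize $R_k$ over $\{w^0,\dots,w^d\}$. If $\Gamma_k(w)-\Gamma_k(x^k)>\theta$, set $x^{k+1}=w$.
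- *Shrink.* Replace $\delta$ by $\frac12(a^k)^\top(x^k-w)$.

Carry over everything that was not changed, increment $k$, and return to Step 1.

**Fig. 1.** Decomposition with local disjunctive cuts

---

Apart from branching, an iteration solves at most $d+2$ LPs per leaf, separately in each scenario. It also performs $O(d^2\log2d)$ linear optimizations over $X$ with added linear inequalities. Define

$$s=\sup_k\big(E|Q_k(\tilde\omega)|^2\big)^{1/2}.$$

This quantity is at most $\prod_{j\in J_2}(\bar y_j+1)$, and the algorithm does not need to know it.

**Proposition 3.** *Assume A1–A3.*

*(a) If $\epsilon>0$, the algorithm returns a point of $X$ with value at most $V^*+\epsilon$ after at most*

$$1+5\rho+d\,2^{d+2}\rho^{(d+1)/2}\tag{9}$$

*iterations, where*

$$\rho=208\,d^3s^2\,\frac{\Lambda D}{\epsilon}\Big[1+\ln\Big(1+\frac{24d\Lambda D}{\epsilon}\Big)\Big].\tag{10}$$

*At most $(8s+4)\Lambda D/\epsilon$ iterations involve any second-stage branching.*

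*(b) If $\epsilon=0$ and $\Pi X$ has $m<\infty$ elements, the algorithm returns an optimal solution after at most $2m^3$ iterations.*

*Proof.* A cut removes only points of $C_k$. By Proposition 1, these satisfy $F(x)\ge v_k\ge U-\epsilon$. Since $U$ never increases and all points have been removed at termination, the returned point has value at most $V^*+\epsilon$.

We next show that

$$\underline F_k(w^0)-v_k>\epsilon/2\quad\Longrightarrow\quad\max_{0\le i\le d}R_k(w^i)>2\theta.\tag{11}$$

For $\epsilon>0$, taking expectations in (7) gives $\epsilon/2<\epsilon/4+13d^3\max_iR_k(w^i)$, which proves (11). For $\epsilon=0$, suppose that all $R_k(w^i)$ vanish. Then all $R(w^i)$ vanish almost surely, and Proposition 2 gives $\underline F_k(w^0)\le v_k$.

The hypothesis of (11) holds whenever an iteration is neither a cut nor a branch. In that case $w\in C_k$ gives

$$\Gamma_k(w)-\Gamma_k(x^k)=R_k(w)+(a^k)^\top(w-x^k)>2\theta-\delta.\tag{12}$$

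*Part (a).* Initially $\delta=\theta$, so (12) shows that no shrink ever occurs. We bound the other three kinds of iteration in an arbitrary finite initial segment of the run, excluding a terminating cut. Put $K=2(L+1)\Lambda s^2$. Then $\|a^k\|\le K$ and $\rho=KD/\theta$.

*Branches.* The choice of $x^1$ gives $F(x^1)-V^*\le\Lambda D$. Each new incumbent lowers $U$ by more than $\epsilon/4$, so the incumbent changes at most $4\Lambda D/\epsilon$ times.

Every other branch iteration raises $\underline F(w^0)$ by more than $\epsilon/4$. In each scenario $\underline f=f$ at $x^1$, so $f-\underline f\le2\Lambda D$ on $X$. The trees must therefore grow on a set of scenarios of probability at least $\epsilon/(8\Lambda D)$. Since $E|Q_k|\le s$, this happens at most $8s\Lambda D/\epsilon$ times. There are thus at most $(8s+4)\Lambda D/\epsilon\le\rho$ branch iterations.

*Cuts.* For a cut iteration, put $b_k=(a^k)^\top(x^k-x^{k+1})\ge\theta$ and $\beta_k=b_k/(D\|a^k\|)\in(0,1]$. Let $\mathbb B$ be the unit ball of $\mathcal L$, and let $\alpha_j$ be the volume of the $j$-dimensional unit ball, with $\alpha_0=1$. The sets

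$$P_k=\operatorname{conv}(\Pi X_k)+D\mathbb B$$

are nested, and $P_1$ has volume at most $\alpha_d(2D)^d$.

The ball $\Pi x^k+D\mathbb B$ lies in $P_k$. By the choice of $x^{k+1}$, its open cap of height $\beta_kD$ in the direction $a^k$ is disjoint from $P_{k+1}$. The closure of this cap contains a cone of height $\beta_kD$ and base radius $D\sqrt{\beta_k}$. The volume lost is therefore at least $\alpha_{d-1}D^d\beta_k^{(d+1)/2}/d$. As $\alpha_d\le2\alpha_{d-1}$, we obtain $\sum\beta_k^{(d+1)/2}\le d\,2^{d+1}$. Since $1\le b_k/\theta\le\rho\beta_k$,

$$\#\{\text{cuts}\}\le\sum_{\text{cuts}}\frac{b_k}{\theta}\le\sum_{\text{cuts}}\Big(\frac{b_k}{\theta}\Big)^{(d+1)/2}\le d\,2^{d+1}\rho^{(d+1)/2}.\tag{13}$$

*Moves.* Consider the sum

$$\Sigma=\sum_k\big[\Gamma_k(x^{k+1})-\Gamma_k(x^k)\big].$$

A move contributes more than $\theta$, and a branch contributes zero. A cut contributes at least $-b_k$, because $R_k\ge0$.

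To bound $\Sigma$ from above, fix a scenario. An ordered pair of nodes belongs to $Q_k\times Q_k$ for an interval of indices $k$. Its contributions therefore telescope to at most $2(L+1)\Lambda D$. If the last tree in the segment has leaf set $Q$, then fewer than $2|Q|$ nodes, and fewer than $4|Q|^2$ pairs, have occurred. Taking expectations gives $\Sigma\le4KD$. Consequently,

$$\#\{\text{moves}\}\le4\rho+\sum_{\text{cuts}}b_k/\theta.$$

Adding the three counts, using (13), and allowing for the terminating cut proves (9).

*Part (b).* In a shrink iteration, $R_k(w)>0$ by (11), while $\Gamma_k(w)\le\Gamma_k(x^k)$. Hence $0<(a^k)^\top(x^k-w)\le\delta$. Thus $\delta$ decreases and remains positive, $a^k$ is unchanged, and $C_k$ loses the tender of $w$. At most $m-1$ shrinks can occur in succession.

Each cut removes the tender of $x^k$, so there are at most $m$ cuts.

After a branch at $w^0$ in iteration $k$, we have $\underline F(w^0)\ge U$, and this inequality persists. Any later master solution with the same tender belongs to $C_k$. Since $\kappa_k$ depends only on the tender, that solution has first-stage cost at least $c^\top w^0$, and so it cannot trigger a branch. There are therefore at most $m$ branch iterations.

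Between consecutive cut or branch iterations, $\Gamma_k$ is a fixed function of the tender, and each move strictly increases it. Such a stretch visits at most $m$ trial points and spends at most $m$ iterations at each, including its closing iteration. There are at most $2m$ stretches. □

Part (b) covers binary, extreme-point and bounded general integer first stages. It thus gives the conclusion of Proposition 3 of Sen and Sherali [2006] without the extreme-point and exact-solve hypotheses. The use of a parallel body to count cuts comes from polyhedral approximation (Dudley [1974], Kamenev [1992]).

*Remark 1.* In a cut iteration, before $x^{k+1}$ is chosen, $X_{k+1}$ may be replaced by any compact subset that retains its points with $F(x)<U-\epsilon$. The proof is unchanged. Ordinary optimality cuts can therefore be used to discard further points.

### 3.2. Two variants

The logarithm and one factor of $s$ in (10) arise from keeping the master objective linear. They disappear if the master uses the concave function

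$$\Phi_k(x)=E\Big[\min_{q\in Q_k(\tilde\omega)}\ell_q(x,\tilde\omega)\Big],\tag{14}$$

formed from the leaf duals at the current trial point only.

**Proposition 4.** *Assume A1–A3 and $\epsilon>0$. In Figure 1, replace $\kappa_k$ by $\Phi_k$, replace (5) by $\Gamma=\sum_qf_q$ and $a=\sum_q\gamma_q$, and take $w=w^0$ and $\theta=\delta=\epsilon/4$. Then the algorithm returns an $\epsilon$-optimal solution within the bound (9), with $\rho=4s\Lambda D/\epsilon$.*

*Proof.* The cuts are valid by (2). In each scenario,

$$\underline f-\min_q\ell_q\le\sum_q(f_q-\ell_q)=R,$$

so the hypothesis of (11) implies $R_k(w^0)>2\theta$. Repeat the proof of Proposition 3(a) with $K=s\Lambda$. There are at most $3\rho$ branch iterations, and (13) is unchanged. Telescoping over single nodes gives $\Sigma\le2KD$. The total is again (9). □

The second variant keeps the master linear, but restricts it to one cell of a polyhedral partition and requires trees that are already exact. It is no longer a pure cutting-plane method. It attains the exponent of Pirani [2026] using only linear optimization.

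Maintain a list of points $x^i$, each open or closed. Start with one open point and $U=\infty$. With $\Gamma$ now denoting the expectation, put $\lambda_i(x)=\Gamma(x^i)+(a^i)^\top(x-x^i)$. An iteration selects an open point $x^i$ and performs Step 1 at $x^i$ on the set

$$C=\{x\in X\mid\lambda_i(x)\ge\lambda_j(x)\ \text{for all } j\}.$$

This set contains $x^i$, because $\lambda_j\le\Gamma$ on $X$. Update the incumbent with $w^0$. If the master value is at least $U-\epsilon$, close $x^i$. Otherwise append, as an open point, a maximizer of $R$ among $w^0,\dots,w^d$. Stop when all points are closed.

**Proposition 5.** *Assume A1–A3 and $\epsilon>0$, and suppose that the trees are fixed with $\underline F=F$ on $X$. Then this variant returns an $\epsilon$-optimal solution in at most $2(1+\sqrt{2\rho})^d$ iterations, with $\rho$ as in (10).*

*Proof.* The cells cover $X$, and each cell only shrinks. Correctness therefore follows from Proposition 1.

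By (11), an appended point $x^j$ satisfies $\Gamma(x^j)-\lambda_i(x^j)>2\theta$ for all $i<j$. Adding $\Gamma(x^i)-\lambda_j(x^i)\ge0$ gives $(a^j-a^i)^\top(x^j-x^i)>2\theta$. Following Minty [1962], put $z^i=\Pi(x^i-x^1)/D+a^i/K\in\mathcal L$. Then $\|z^i\|\le2$ and

$$\|z^j-z^i\|^2\ge\frac{4\,(a^j-a^i)^\top(x^j-x^i)}{KD}>\frac8\rho.$$

Comparing volumes bounds the number of points by $(1+\sqrt{2\rho})^d$. Each iteration appends or closes a point. □

### 3.3. Illustrations and lower bounds

#### 3.3.1. A continuous first stage

Let $d\ge2$ and $p\ge4$ be integers, $X=[0,1]^d$ and $c=0$. Let $\omega=(j,\xi)$, where $j$ and $\xi$ are independent and uniform on $\{1,\dots,d\}$ and $[0,1/p]$. Define

$$f(x,\omega)=\min\{|x_j+\xi-y/p|: y\in\{0,\dots,p+1\}\}.\tag{15}$$

One continuous variable puts this in the form (1). We have $\Lambda=1$, $D=\sqrt d$, $s\le p+2$, and $F\equiv V^*=1/(4p)$.

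On this instance, a *convex leaf-dual method* is one that maintains a convex master region $\mathcal M_k\subseteq X\times\Re$, starting from $X\times[0,\infty)$. In iteration $k$ it chooses any trial point $x^k$ and any trees, and forms $\Phi_k$ by (14). It then takes for $\mathcal M_{k+1}$ any convex set containing

$$\{(x,\eta)\in\mathcal M_k\mid\Phi_k(x)\le\eta<V^*-\epsilon\}.$$

It may stop only when its region has no point with $\eta<V^*-\epsilon$.

This definition allows any number of linear cuts per iteration, derived jointly from the current disjunctions, the earlier cuts and the objective cutoff. It includes D²-BAC with aggregated cuts. It also includes the methods of Propositions 3 and 4, with $\mathcal M_k=X_k\times[0,\infty)$.

Call a cut *conical* if it is the expectation of scenario minorants, valid on $X$, that are affine along every segment in $X$ starting at a common trial point. Aggregated reverse-norm and norm-based augmented Lagrangian cuts (Ahmed, Cabral and da Costa [2022]) have this form. So do aggregated ReLU cuts (Deng and Xie [2024]).

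**Proposition 6.** *Consider (15) with $0<\epsilon\le1/(16pd)$.*

*(a) Every convex leaf-dual method needs at least $c_d(p/\epsilon)^{(d+1)/2}$ iterations, where $c_d>0$ depends only on $d$.*

*(b) A master defined by $\eta\ge0$ and conical cuts needs at least $(24d\epsilon)^{-d}$ cuts to reach the lower bound $V^*-\epsilon$.*

*Proof.* (a) We first show that, for all trees,

$$\Phi_k(x)\le V^*-\frac1d\min\Big\{\frac p2\|x-x^k\|^2,\ \frac1{8p}\Big\}.\tag{16}$$

Write $\sigma=x_j+\xi$. A node value is the distance from $\sigma$ to the interval allowed for $y/p$. Almost surely $i/p<x^k_j+\xi<(i+1)/p$ for some integer $i$. If one leaf contains both $i$ and $i+1$, its function $\ell_q$ is zero. Otherwise two leaves supply the functions $\sigma-i/p$ and $(i+1)/p-\sigma$. In either case, $\min_q\ell_q(x)\le0$ when $\sigma\notin[i/p,(i+1)/p]$.

Suppose that $x_j\ge x_j^k$, the other case being symmetric. The residue $t$ of $\sigma$ modulo $1/p$ is uniform. If $0<t<\min\{x_j-x_j^k,1/(2p)\}$, then $\sigma$ lies outside that interval and $f(x,\omega)=t$. Given $j$, the expectation of $f-\min_q\ell_q$ is therefore at least $\min\{p(x_j-x_j^k)^2/2,\,1/(8p)\}$. Averaging over $j$ proves (16).

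Put $r_0=2\sqrt{d\epsilon/p}\le1/8$, and let $O_k$ be the open ball of radius $r_0$ about $x^k$. By (16), $\Phi_k\le V^*-2\epsilon$ on $X\setminus O_k$. Define compact convex sets by $Z_1=X$ and $Z_{k+1}=\operatorname{conv}(Z_k\setminus O_k)$. Induction gives $Z_k\times\{V^*-2\epsilon\}\subseteq\mathcal M_k$, so the method cannot stop until some $Z_k$ is empty.

Let $N$ be the first index with $Z_{N+1}=\emptyset$. For $k<N$, let $H_k$ be the largest distance from a point of $Z_k$ to $Z_{k+1}$. Note that $Z_k\setminus Z_{k+1}\subseteq O_k$. Below, $c_1,c_2,c_3$ are positive and depend only on $d$.

Consider volume first. For $t>0$, the points of $O_k$ at distance $t$ from $Z_{k+1}$ lie on the boundary of a convex subset of $\overline{O}_k$. By monotonicity of surface area, they have area at most $d\alpha_dr_0^{d-1}$. The coarea formula gives $\operatorname{vol}(Z_k\setminus Z_{k+1})\le d\alpha_dr_0^{d-1}H_k$. Since $Z_N\subseteq O_N$ has volume less than $1/2$,

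$$\sum_{k<N}H_k\ge c_1r_0^{-(d-1)}.\tag{17}$$

Next consider support functions. Suppose that $H_k>0$. Let $z\in Z_k$ attain this distance, let $z'$ be its nearest point in $Z_{k+1}$, and put $u=(z-z')/H_k$. The segment $[z,z')$ lies in $O_k$, so $H_k\le2r_0$.

Any $x\in Z_{k+1}$ has $u^\top(z-x)\ge H_k$. Hence there is a point $x'=z+\mu(x-z)$ with $0<\mu\le1/2$ and $u^\top(z-x')=H_k/2$. Both $z$ and $x'$ lie in $Z_k\setminus Z_{k+1}$, so $\|z-x'\|\le2r_0$. For every unit vector $u'$ with $\|u'-u\|\le H_k/(8r_0)$, it follows that

$$u'^\top(z-x)=\mu^{-1}u'^\top(z-x')\ge\mu^{-1}H_k/4\ge H_k/2.$$

The integral of the support function over the unit sphere therefore falls by at least $c_2H_k^d/r_0^{d-1}$. This integral is nonnegative for nonempty sets, and its initial value depends only on $d$. Thus

$$\sum_{k<N}H_k^d\le c_3r_0^{d-1}.\tag{18}$$

Hölder's inequality, (17) and (18) give

$$N^{d-1}\ge\frac{(\sum H_k)^d}{\sum H_k^d}\ge\frac{c_1^d}{c_3}\,r_0^{-(d-1)(d+1)},$$

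which proves (a).

(b) Consider a conical cut with trial point $\bar x$, and a point $x\in[1/4,3/4]^d$. Suppose that $\Delta=\|x-\bar x\|_\infty>0$ is attained in coordinate $j$. For a scenario $(j,\xi)$, continue the ray from $\bar x$ through $x$ until it reaches a point $z$ at which $z_j+\xi$ is a multiple of $1/p$. Then $\|z-x\|_\infty\le1/p\le1/4$, so $z\in X$ and $f(z,\omega)=0$. Interpolation between $\bar x$ and $z$ bounds the scenario minorant at $x$ by $f(\bar x,\omega)/(1+p\Delta)$.

Bounding the minorants of all other scenarios by $f(x,\omega)$, we find that the cut has value at most

$$V^*-\frac{\Delta}{4d(1+p\Delta)}$$

at $x$. For this to be at least $V^*-\epsilon$, we need $p\Delta\le1/3$, and then $\Delta\le6d\epsilon$. Cubes of side $12d\epsilon$ about the trial points must therefore cover a cube of side $1/2$. □

For fixed $d\ge2$ and $\epsilon$ in this range, Proposition 4 is thus optimal in its class up to a constant, in both $s$ and $\epsilon$. Proposition 3 is optimal in $\epsilon$ up to a logarithmic factor. On the same instance, it needs asymptotically fewer iterations as $\epsilon\to0$ than a method adding one conical cut per iteration.

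#### 3.3.2. A binary first stage

Let $n$ be even, $X=\{0,1\}^n$, $c=0$ and $\sigma(x)=\frac1n\sum_ix_i$. Let $\xi$ equal $0$ or $1/2$ with equal probability, and define

$$f(x,\xi)=\min\{|\sigma(x)+\xi-y|: y\in\{0,1\}\}.$$

Then $f(x,0)=\min\{\sigma,1-\sigma\}$ and $f(x,1/2)=|\sigma-1/2|$, so $F\equiv1/4$. This instance lies within the setting of Sen and Sherali.

**Proposition 7.** *Let $\epsilon=1/16$. A master that bounds each scenario by affine minorants valid on $X$, whether aggregated or kept separately, needs at least $2^{0.18n}/(n+1)$ minorants to certify $\epsilon$-optimality. The algorithm of Figure 1 needs a number of iterations bounded independently of $n$. With $\epsilon=0$, it needs at most $2(n+1)^3$.*

*Proof.* If $\sigma(x)=1/2$, then $f(x,1/2)=0$. A lower bound of $3/16$ therefore requires a minorant $\ell$ of $f(\cdot,0)$ with $\ell(x)\ge3/8$. If the same $\ell$ serves two such points $x$ and $x'$, then

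$$\tfrac34\le\ell(x)+\ell(x')=\ell(x\vee x')+\ell(x\wedge x')\le1-\|x-x'\|_1/n.$$

Hence $\|x-x'\|_1\le n/4$. One minorant thus serves at most $\sum_{i\le n/4}\binom ni\le2^{0.82n}$ points, whereas $\binom n{n/2}\ge2^n/(n+1)$ points must be served.

For the upper bounds, apply Proposition 3 with $d=1$, $\Lambda=1/\sqrt n$, $D=\sqrt n$, $s\le2$ and $m=n+1$. □

The lower bound applies to D²-BAC, to scenario-wise integer L-shaped cuts (Laporte and Louveaux [1993]), and to Lagrangian cuts (Zou, Ahmed and Sun [2019]).

## 4. Conclusions

Under A1–A3, the leaf duals of partial branch-and-bound trees suffice for a linear-cut decomposition method with an arbitrary compact first-stage set. The method is exact when there are finitely many tenders. In general it reaches accuracy $\epsilon$ with exponent $(d+1)/2$, and for $d\ge2$ no convex leaf-dual method has a smaller exponent.

These results count iterations. They do not charge for first-stage integer optimization or for computing expectations. The quantity $s$ can be exponential in the number of second-stage integer variables, so the gain over the $O(\epsilon^{-d})$ bound requires $\epsilon$ to be small relative to the tree size. That bound also covers nonlinear and multistage models, which we have not treated.

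Two questions remain open. One is whether $s^2$ in (10) can be reduced to $s$ with a linear master objective. The other is whether Proposition 5 holds for trees that grow only as needed.
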